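# An Elementary Convergence Proof for the Algorithmic Principle of Least Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov and Shikhman showed that price adjustment by regulation, trade or auction leads a productive market of their excessive revenue model to equilibrium. We give one short proof for all three designs and for the underlying subgradient method. The production and consumption sets are compact and convex, and the costs are convex and lower semicontinuous. The confidence parameters are nondecreasing, unbounded and sublinear, and may differ between agents. We add two one-line inequalities and evaluate the result at two test prices. The first keeps the market prices bounded. The second bounds the violation of all equilibrium conditions at once. For parameters proportional to $\sqrt{t+1}$, the errors in revenue, welfare and market clearing are $O(1/\sqrt t)$. The proof uses no prox-functions, subdifferential calculus, Lagrange multipliers or minimax theorem.

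**Keywords** Principle of least revenue • Market equilibrium • Price adjustment • Quasi-monotone subgradient method • Decentralization of prices • Energy estimate

## 1 Introduction

Lagrange promised the readers of his *Méchanique analitique* that they would need "only algebraic operations, subject to a regular and uniform procedure" [7]. The energy balance is an argument of this kind. Along a motion $m\ddot r=-\nabla V(r)$ we have

$$\frac{d}{dt}V(r)=\langle\nabla V,\dot r\rangle,\qquad \frac{d}{dt}\,\frac{m\|\dot r\|^2}{2}=-\langle\nabla V,\dot r\rangle .$$

The common term never has to be estimated, because it cancels in the sum. A similar cancellation governs the adjustment of prices.

Nesterov and Shikhman [12] study a market whose equilibrium prices minimize a convex potential, the total excessive revenue. They call this the Principle of Least Revenue. Their main result is its algorithmic form [12, Theorems 9, 13, 17], which they derive from a convergence theorem for a subgradient method [12, Theorem 8]:

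> In a productive market, let prices be set by a regulator, by the producers, or by the consumers. Let each price setter post the average of its past forecasts, a forecast being proportional to the positive part of its accumulated excess demand divided by a parameter $\chi[t]$. Suppose that the parameters are nondecreasing, $\chi[t]\to\infty$ and $\chi[t]-\chi[t-1]\to0$. Then the market prices and the averaged decisions approach the set of equilibria, and the rate $O(1/\sqrt t)$ is achievable.

The proof in [12] has four layers:

- subdifferential calculus and minimax duality, which translate equilibria into optimal solutions;
- an estimate sequence, taken from [11], which bounds a penalized duality gap;
- Lagrange multipliers, which control the penalty;
- equivalence and duality theorems for two further optimization problems, one for trade and one for auction.

The last two problems violate a linearity hypothesis of [12, Theorem 8], and the necessary modifications are left to companion papers (cf. [13, 14]). Related dual methods are analyzed in [8, 15].

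Later work has simplified the second layer. Wilson, Recht and Jordan [17] give a Lyapunov analysis of quasi-monotone methods. The shortest route we know is Cutkosky's anytime online-to-batch conversion [2], combined with a regret bound for dual averaging; see [9, 16] for primal-dual and game-theoretic versions. To reach the market theorem by this route, one must still recover the allocations, usually through a bounded set containing an optimal multiplier (cf. [4, Sect. 11.2]). One must also identify optimal pairs with equilibria and deal with the individual prices.

Our proof replaces the four layers by one estimate,

$$\mathcal E(p[t])-L(u,\bar a[t])\le C\,(1+\|u\|^2)\,\varepsilon_t\qquad\text{for all }u\ge0. \tag{1}$$

Here $\mathcal E(p[t])$ is the total excessive revenue at the market price, $L(u,\bar a[t])$ is what the averaged decisions would earn at a *test price* $u$, and $\varepsilon_t\to0$. Two observations make (1) sufficient.

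- *The test price is common to all price setters.* Their individual excess demands therefore enter only through their sum, and no duality theory for decentralized prices is needed.
- *One explicit test price checks the whole definition of equilibrium.* For this $u$, the left side of (1) equals forgone revenue plus the value of unsold goods plus the shortage. No optimal solution has to be known to exist beforehand.

The two inequalities behind (1) are known. Inequality (10) below is the averaging step of [11], isolated in [2]; it is a form of the be-the-leader argument [6]. Inequality (11) is the estimate for squared positive parts used in approachability and regret matching [1, 5], and it is close to the quadratic drift of queues [10]. For a single price setter, their sum is the induction of [12, Lemma 2] in closed form. Bounding prices through a strictly feasible point is standard (cf. [12, Theorem 3]), and so is deducing duality from an algorithm [3]. Our contribution is the direct passage from these two inequalities to the full market theorem. No cited result is used in the proofs.

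Section 2 recalls the model and introduces the test price. Section 3 proves (1) and the convergence theorem. Section 4 checks its hypotheses for the three designs. As in [12, Lemma 3], rates refer to objective values and constraint violation. The Appendix shows that the same rate is false for the distance to equilibrium.

**Notation.** Coordinates are written $x^{(j)}$, and $\mathbf 1$ is the vector of ones. Inequalities, minima, maxima and the positive part $x_+$ are taken coordinatewise. A norm without a subscript is Euclidean.

## 2 Excessive Revenue Model

### 2.1 Producers and Consumers

There are $n$ goods, $K$ producers and $I$ consumers. Producer $k$ has a production set $\mathcal Y_k$, a convex cost $c_k:\mathcal Y_k\to\mathbb R$, and a fixed cost $\kappa_k$. Consumer $i$ has wealth $w_i$ and a set $\mathcal X_i$ of bundles that provide the desired utility. All these sets are nonempty, compact, convex subsets of $\mathbb R^n_+$, and each $c_k$ is lower semicontinuous.

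Closedness of $\mathcal X_i$ and semicontinuity of $c_k$ are tacit in [12], where optimal bundles are taken to exist and the convergence theorem is stated for a compact set and a continuous objective. They cannot simply be omitted. For $\mathcal Y_k=[0,1]$, $c_k(0)=1$ and $c_k(y)=y$ otherwise, no bundle maximizes profit at a price below 1.

At a price $p\in\mathbb R^n_+$, the excessive profits and excessive wealths are

$$\mathcal E^P_k(p)\stackrel{\rm def}{=}\max_{\alpha_k\in[0,1],\;y_k\in\mathcal Y_k}\alpha_k\big(\langle p,y_k\rangle-c_k(y_k)-\kappa_k\big),\qquad
\mathcal E^C_i(p)\stackrel{\rm def}{=}\max_{\beta_i\in[0,1],\;x_i\in\mathcal X_i}\beta_i\big(w_i-\langle p,x_i\rangle\big). \tag{2}$$

Since bundles are nonnegative, $\mathcal E_k^P$ is nondecreasing and $\mathcal E_i^C$ is nonincreasing.

The numbers $\alpha_k,\beta_i$ are the participation levels, and $\tilde y_k=\alpha_ky_k$, $\tilde x_i=\beta_ix_i$ are the realized bundles. We call $(\alpha_k,\tilde y_k)$ or $(\beta_i,\tilde x_i)$ a *best response* to $p$ if it comes from a maximizer in (2). Equivalently, the agent maximizes the bracket in (2) and participates at level 1 if the maximum is positive, at level 0 if it is negative, and at any level if it is zero. These are the supply and demand rules of [12].

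### 2.2 Equilibrium Market Flows

A *state* $a=\big((\alpha_k,\tilde y_k)_k,(\beta_i,\tilde x_i)_i\big)$ lists one decision for every agent, optimal or not. Let $A$ be the set of states. The welfare and the excess demand of a state are

$$\Phi(a)\stackrel{\rm def}{=}\sum_i\beta_iw_i-\sum_k\alpha_k\big(c_k(y_k)+\kappa_k\big),\qquad h(a)\stackrel{\rm def}{=}\sum_i\tilde x_i-\sum_k\tilde y_k .$$

Note that $a$ determines $y_k$ unless $\alpha_k=0$, so $\Phi$ is well defined. Put

$$L(p,a)\stackrel{\rm def}{=}\Phi(a)-\langle p,h(a)\rangle,\qquad \mathcal E(p)\stackrel{\rm def}{=}\max_{a\in A}L(p,a). \tag{3}$$

The function $L$ is the sum of the objectives in (2). Hence $\mathcal E=\sum_k\mathcal E_k^P+\sum_i\mathcal E_i^C$ is the total excessive revenue, and $L(p,a)=\mathcal E(p)$ holds exactly when $a$ consists of best responses to $p$. Thus [12, Definition 1] reads as follows.

**Definition 1 (Market Equilibrium).** A pair $(p,a)\in\mathbb R^n_+\times A$ is an *equilibrium* if

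$$L(p,a)=\mathcal E(p),\qquad h(a)\le0,\qquad\langle p,h(a)\rangle=0 .$$

**Definition 2 (Productive Market).** The market is *productive* if there are a group of producers with bundles $y_k\in\mathcal Y_k$ and a group of consumers with bundles $x_i\in\mathcal X_i$ such that $\sum y_k>\sum x_i$, the sums being taken over these groups.

We shall need two properties of the data.

- **(H1)** The set $A$ is nonempty, compact and convex. The function $\Phi:A\to\mathbb R$ is concave and upper semicontinuous. The coordinates of $h:A\to\mathbb R^n$ are convex and continuous.
- **(H2)** There is $\hat a\in A$ with $h(\hat a)<0$.

**Lemma 1.** *Every market of Sect. 2.1 satisfies (H1). A productive one also satisfies (H2).*

The routine verification is in the Appendix. Until the end of Sect. 3, $(A,\Phi,h)$ may be any finite-dimensional triple satisfying (H1), with $L$, $\mathcal E$ and equilibria defined as above. This includes the setting of [12, Theorem 8], where $\Phi$ and $-h^{(j)}$ are concave on the whole space and hence continuous.

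### 2.3 Least Revenue and the Test Price

Revenue minimization and welfare maximization are the problems

$$\text{(P)}\quad\min_{p\ge0}\mathcal E(p),\qquad\qquad\text{(A)}\quad\max_{a\in A}\{\Phi(a)\mid h(a)\le0\}.$$

We measure the violation of Definition 1 by the *residual*

$$\Delta(p,a)\stackrel{\rm def}{=}\underbrace{\mathcal E(p)-L(p,a)}_{\text{forgone revenue}}+\underbrace{\langle p,(-h(a))_+\rangle}_{\text{value of unsold goods}}+\underbrace{\|h(a)_+\|_1}_{\text{shortage}} . \tag{4}$$

**Lemma 2 (Residual).** *Under (H1), the following hold on $\mathbb R^n_+\times A$.*

*(a) The residual is nonnegative and lower semicontinuous, and it vanishes exactly at the equilibria.*

*(b) For every $(p,a)$ there is a test price $u$ with $0\le u\le p+\mathbf 1$ and*

$$\Delta(p,a)=\mathcal E(p)-L(u,a). \tag{5}$$

*(c) If $(p^*,a^*)$ is an equilibrium, then $p^*$ solves (P) and $a^*$ solves (A), with a common value $\mathcal E^*$. Moreover, for every $(p,a)$,*

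$$\mathcal E^*\le\mathcal E(p)\le\Phi(a)+\Delta(p,a)\le\mathcal E^*+(1+\|p^*\|_\infty)\,\Delta(p,a). \tag{6}$$

*Proof.* (a) The three terms of (4) are nonnegative, and their joint vanishing is Definition 1. The function $\mathcal E$ is lower semicontinuous as a maximum of affine functions, $-\Phi$ is so by (H1), and the remaining terms are continuous.

(b) Set $u^{(j)}=p^{(j)}+1$ if $h^{(j)}(a)>0$, and $u^{(j)}=0$ otherwise. Then $L(p,a)-L(u,a)=\langle u-p,h(a)\rangle$ is the sum of the last two terms of (4).

(c) Whenever $p\ge0$ and $h(a)\le0$, we have $\Phi(a)\le L(p,a)\le\mathcal E(p)$. At $(p^*,a^*)$ both inequalities are equalities. This gives optimality and the first inequality of (6). The second follows from (4), since $L(p,a)-\Phi(a)\le\langle p,(-h(a))_+\rangle$. The third follows from $\Phi(a)=L(p^*,a)+\langle p^*,h(a)\rangle\le\mathcal E^*+\|p^*\|_\infty\|h(a)_+\|_1$. □

## 3 Quasi-Monotone Subgradient Method

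Let $M$ price setters post prices $\mathbf p=(p_1,\dots,p_M)\in\mathbb R^{nM}_+$. Each of the $nM$ coordinates, indexed by $\ell$, has its own positive parameters $\chi^{(\ell)}[t]$. The method starts from any $\mathbf p[0]\ge0$ and from the backlog $\mathbf b[-1]=0$.

---

**Method (SM), round $t=0,1,\dots$**

**1.** The posted prices $\mathbf p[t]$ produce a market price $p[t]\in\mathbb R^n_+$, a state $a[t]\in A$, and the setters' excess demands $\mathbf h[t]=(h_1[t],\dots,h_M[t])$.

**2.** Backlog: $\ \mathbf b[t]=\mathbf b[t-1]+\mathbf h[t]$.

**3.** Forecast: $\ \mathbf q^{(\ell)}[t]=\big(\mathbf b^{(\ell)}[t]\big)_+\big/\chi^{(\ell)}[t]$ for all $\ell$.

**4.** New prices: $\ (t+2)\,\mathbf p[t+1]=(t+1)\,\mathbf p[t]+\mathbf q[t]$.

---

In the notation of [12], $\mathbf b=-z$ and $\mathbf q=p^+$. The revenue realized in round $t$ and the average state are

$$R[t]\stackrel{\rm def}{=}\Phi(a[t])-\langle\mathbf p[t],\mathbf h[t]\rangle,\qquad \bar a[t]\stackrel{\rm def}{=}\frac1{t+1}\sum_{r=0}^ta[r]\in A .$$

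The designs differ only in step 1, of which we require three properties.

- **(R1)** $\sum_m h_m[t]=h(a[t])$, and $\|\mathbf h[t]\|\le G$ for a constant $G$.
- **(R2)** $\Phi(a[t])-\langle\mathbf p[t-1],\mathbf h[t]\rangle\le R[t-1]$ for $t\ge1$.
- **(R3)** $\mathcal E(p[t])\le R[t]$.

Property (R2) says that today's decisions would not have earned more yesterday than yesterday's decisions did.

*Remark 1 (One Price Setter).* Let $M=1$ and $\mathbf p[t]=p[t]$, let $a[t]$ maximize $L(p[t],\cdot)$, and let $\mathbf h[t]=h(a[t])$. With a parameter common to all coordinates, this is the method of [12, Theorem 8]. Property (R1) holds since $h$ is bounded on $A$. Further, $R[t]=\mathcal E(p[t])$, which gives (R3). Finally, (R2) becomes $L(p[t-1],a[t])\le\mathcal E(p[t-1])$, which is true by (3). □

Let $\chi_{\min}[t]$ and $\chi_{\max}[t]$ be the smallest and largest parameters in round $t$. With $\chi_{\min}[-1]=\chi_{\min}[0]$, put

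$$\varepsilon_t\stackrel{\rm def}{=}\frac1{t+1}\Big(1+\chi_{\max}[t]+\sum_{r=0}^t\frac1{\chi_{\min}[r-1]}\Big). \tag{7}$$

We call a positive sequence $\chi[t]$ *admissible* if

$$\chi[t]\ \text{is nondecreasing},\qquad\chi[t]\to\infty,\qquad\chi[t]/t\to0. \tag{8}$$

Averages of a null sequence tend to zero. Hence the condition $\chi[t]-\chi[t-1]\to0$ implies $\chi[t]/t\to0$, so all parameters allowed in [12] are admissible. For the same reason, $\varepsilon_t\to0$ when all parameters are admissible.

**Lemma 3 (Energy Estimate).** *Assume (H1) and (R1)–(R3), and let the parameters be nondecreasing. Then, with $C=\max\{G\|\mathbf p[0]\|,\,G^2/2,\,M/2\}$,*

$$\mathcal E(p[t])-L(u,\bar a[t])\le C\,(1+\|u\|^2)\,\varepsilon_t\qquad\text{for all }t\ge0,\ u\in\mathbb R^n_+. \tag{9}$$

*Proof.* Consider the potential and kinetic energies

$$U_t=(t+1)R[t],\qquad T_t=\sum_\ell\frac{\big(\mathbf b^{(\ell)}[t]\big)_+^2}{2\chi^{(\ell)}[t]} .$$

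Let $t\ge1$. Substituting $(t+1)\mathbf p[t]=t\,\mathbf p[t-1]+\mathbf q[t-1]$ into $U_t$ and using (R2), we get

$$U_t\le U_{t-1}-\langle\mathbf q[t-1],\mathbf h[t]\rangle+\Phi(a[t]). \tag{10}$$

Real numbers satisfy $(x+y)_+^2\le(x_++y)^2$. Expanding this square and using $\chi^{(\ell)}[t]\ge\chi^{(\ell)}[t-1]$, we get

$$T_t\le T_{t-1}+\langle\mathbf q[t-1],\mathbf h[t]\rangle+\frac{G^2}{2\chi_{\min}[t-1]}. \tag{11}$$

The scalar products cancel in the sum. Since $U_0\le\Phi(a[0])+G\|\mathbf p[0]\|$ and $T_0\le G^2/(2\chi_{\min}[0])$, it follows that, for all $t\ge0$,

$$U_t+T_t\le\sum_{r=0}^t\Phi(a[r])+G\|\mathbf p[0]\|+\frac{G^2}2\sum_{r=0}^t\frac1{\chi_{\min}[r-1]}. \tag{12}$$

By (R3), $U_t\ge(t+1)\mathcal E(p[t])$. To bound $T_t$, use $x_+^2/(2\chi)\ge vx-\chi v^2/2$, valid for $v\ge0$, with $v=u^{(j)}$ in every coordinate that belongs to good $j$. By (R1), the backlogs of the setters add up to $\sum_r h(a[r])$. Hence

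$$T_t\ge\sum_{r=0}^t\langle u,h(a[r])\rangle-\frac M2\,\chi_{\max}[t]\,\|u\|^2 .$$

Insert both lower bounds into (12) and divide by $t+1$:

$$\mathcal E(p[t])\le\frac1{t+1}\sum_{r=0}^tL(u,a[r])+C(1+\|u\|^2)\,\varepsilon_t .$$

As $L(u,\cdot)$ is concave, the average is at most $L(u,\bar a[t])$. □

**Theorem 1 (Convergence of (SM)).** *Assume (H1), (H2) and (R1)–(R3), and let all parameters be admissible. Then:*

*(i) Equilibria exist, and the distance from $(p[t],\bar a[t])$ to the set of equilibria tends to zero. In particular, $p[t]$ and $\bar a[t]$ approach the solution sets of (P) and (A).*

*(ii) Each of the quantities*

$$\Delta(p[t],\bar a[t]),\qquad\mathcal E(p[t])-\mathcal E^*,\qquad|\Phi(\bar a[t])-\mathcal E^*|,\qquad\|h(\bar a[t])_+\|_1$$

*is $O(\varepsilon_t)$. If $\chi^{(\ell)}[t]=\sigma_\ell\sqrt{t+1}$ with constants $\sigma_\ell>0$, each of them is $O(1/\sqrt t)$.*

*Proof.* First take $u=0$ in (9):

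$$\Phi(\hat a)+\langle p[t],-h(\hat a)\rangle\le\mathcal E(p[t])\le\max_A\Phi+C\varepsilon_t .$$

Since $-h(\hat a)>0$ and $p[t]\ge0$, the sequence $p[t]$ is bounded. Next take for $u$ the test price of $(p[t],\bar a[t])$ from Lemma 2(b):

$$\Delta(p[t],\bar a[t])\le C\big(1+\|p[t]+\mathbf 1\|^2\big)\,\varepsilon_t=O(\varepsilon_t).$$

By Lemma 2(a), every limit point of the bounded sequence $(p[t],\bar a[t])$ is an equilibrium. Together with Lemma 2(c), this proves (i). The remaining $O(\varepsilon_t)$ bounds follow from (4) and (6). The last assertion follows from (7) and $\sum_{r=1}^tr^{-1/2}\le2\sqrt t$. □

By Remark 1, Theorem 1 contains [12, Theorem 8]. No choice of nondecreasing parameters gives $\varepsilon_t$ a better order, because

$$(t+1)\,\varepsilon_t\ge\chi_{\max}[t]+\frac{t+1}{\chi_{\max}[t]}\ge2\sqrt{t+1}.$$

We have not used the static principle [12, Theorem 2]. It follows from the same estimate, even without productivity.

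**Corollary 1 (Principle of Least Revenue).** *Under (H1), a price $p\ge0$ belongs to an equilibrium if and only if it solves (P).*

*Proof.* Necessity is Lemma 2(c). Conversely, let $p$ solve (P), and run the method of Remark 1 with parameters $\sqrt{t+1}$. Since $\mathcal E(p)\le\mathcal E(p[t])$, (5) and (9) give $\Delta(p,\bar a[t])\le C(1+\|p+\mathbf 1\|^2)\varepsilon_t\to0$. By Lemma 2(a), any limit point of $\bar a[t]$ forms an equilibrium with $p$. □

## 4 Decentralization of Prices

We return to the markets of Sect. 2.1. In the schemes (REG), (TRA) and (AUC) of [12], price setter $m$ has confidence parameters $\chi_m[t]$ and scaling coefficients $\zeta_m^{(j)}>0$. Its updates are steps 2–4 of (SM) with

$$\chi^{(\ell)}[t]=\chi_m[t]/\zeta_m^{(j)},\qquad\ell=(m,j).$$

This rescaling preserves admissibility and proportionality to $\sqrt{t+1}$. The average participation levels and market flows of [12] are the components of $\bar a[t]$. In view of Lemma 1, only (R1)–(R3) remain to be checked. The initial prices are arbitrary nonnegative vectors, and ties may be broken in any way.

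### 4.1 Regulation

In (REG), a regulator posts $p[t]$, all agents choose best responses to it, and the regulator records $h(a[t])$.

**Theorem 2 (Convergence under Regulation).** *In a productive market with admissible confidence parameters, the prices and average states of (REG) satisfy (i) and (ii) of Theorem 1.*

*Proof.* This is the situation of Remark 1. □

### 4.2 Trade

In (TRA), producer $k$ posts $p_k[t]$ and chooses a best response to this price. The consumers choose best responses to $p[t]=\min_kp_k[t]$ and order each good from producers who offer it most cheaply. Thus the orders $d_k[t]\ge0$ received by the producers satisfy

$$\sum_kd_k[t]=\sum_i\tilde x_i[t],\qquad d_k^{(j)}[t]=0\ \text{ if }\ p_k^{(j)}[t]>p^{(j)}[t]. \tag{13}$$

Producer $k$ records $h_k[t]=d_k[t]-\tilde y_k[t]$.

**Theorem 3 (Convergence under Trade).** *In a productive market, let each producer use admissible confidence parameters. Then the lowest prices $p[t]$ and the average states of (TRA) satisfy (i) and (ii) of Theorem 1.*

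*Proof.* **On (R1):** This follows from (13), since orders are nonnegative and bundles are bounded.

**On (R2):** For any rounds $s$ and $t$, (13) gives $\sum_k\langle p_k[s],d_k[t]\rangle\ge\langle p[s],\sum_i\tilde x_i[t]\rangle$, with equality if $s=t$. Writing $\alpha_k,y_k,\beta_i,x_i$ for the decisions of round $t$, we obtain

$$\begin{aligned}\Phi(a[t])-\langle\mathbf p[s],\mathbf h[t]\rangle&\le\sum_k\alpha_k\big(\langle p_k[s],y_k\rangle-c_k(y_k)-\kappa_k\big)+\sum_i\beta_i\big(w_i-\langle p[s],x_i\rangle\big)\\&\le\sum_k\mathcal E_k^P(p_k[s])+\sum_i\mathcal E_i^C(p[s]).\end{aligned}$$

For $t=s$ both inequalities are equalities, so the last line equals $R[s]$. Now take $s=t-1$.

**On (R3):** The last line is at least $\mathcal E(p[s])$, since $p_k[s]\ge p[s]$ and $\mathcal E_k^P$ is nondecreasing. □

### 4.3 Auction

In (AUC), consumer $i$ bids $p_i[t]$ and chooses a best response to this price. The producers choose best responses to $p[t]=\max_ip_i[t]$ and deliver each good to its highest bidders. Thus the deliveries $g_i[t]\ge0$ satisfy

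$$\sum_ig_i[t]=\sum_k\tilde y_k[t],\qquad g_i^{(j)}[t]=0\ \text{ if }\ p_i^{(j)}[t]<p^{(j)}[t]. \tag{14}$$

Consumer $i$ records $h_i[t]=\tilde x_i[t]-g_i[t]$.

**Theorem 4 (Convergence under Auction).** *In a productive market, let each consumer use admissible confidence parameters. Then the highest bids $p[t]$ and the average states of (AUC) satisfy (i) and (ii) of Theorem 1.*

*Proof.* **On (R1):** This follows from (14), since deliveries are nonnegative and bundles are bounded.

**On (R2):** By (14), $\sum_i\langle p_i[s],g_i[t]\rangle\le\langle p[s],\sum_k\tilde y_k[t]\rangle$, with equality if $s=t$. Collecting the terms of each agent as before gives

$$\Phi(a[t])-\langle\mathbf p[s],\mathbf h[t]\rangle\le\sum_k\mathcal E_k^P(p[s])+\sum_i\mathcal E_i^C(p_i[s]),$$

with equality for $t=s$. So the right side equals $R[s]$, and we take $s=t-1$.

**On (R3):** The right side is at least $\mathcal E(p[s])$, since $p_i[s]\le p[s]$ and $\mathcal E_i^C$ is nonincreasing. □

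Theorems 2, 3 and 4 contain Theorems 9, 13 and 17 of [12], respectively.

## 5 Conclusions

For productive markets and admissible parameters, the convergence of all three price adjustments follows from the sum of (10) and (11), evaluated at two test prices. The proof has three features.

- *It is elementary.* Its tools are the expansion of a square, Jensen's inequality and compactness.
- *It is direct.* It verifies the definition of equilibrium. Existence of equilibria, equality of the values of (P) and (A), and the Principle of Least Revenue are consequences.
- *It is uniform.* The three designs are instances of one theorem, with separate parameters for each price setter.

## Appendix

*Proof of Lemma 1.* The set $A$ is a continuous image of the compact set of all $(\alpha_k,y_k,\beta_i,x_i)$, and $h$ is linear.

Consider a convex combination of two decisions of a producer,

$$(\alpha,\tilde y)=\theta(\alpha',\alpha'y')+(1-\theta)(\alpha'',\alpha''y'').$$

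If $\alpha>0$, then $y=\tilde y/\alpha$ is the convex combination of $y'$ and $y''$ with weights $\theta\alpha'/\alpha$ and $(1-\theta)\alpha''/\alpha$. Hence $y\in\mathcal Y_k$ and

$$\alpha c_k(y)\le\theta\alpha'c_k(y')+(1-\theta)\alpha''c_k(y'').$$

If $\alpha=0$, then $\tilde y=0$ and both sides vanish for any $y\in\mathcal Y_k$. The same weights apply to consumers. So $A$ is convex and $\Phi$ is concave.

Next, let decisions $(\alpha_\nu,\alpha_\nu y_\nu)$ converge to $(\alpha,\alpha y)$. If $\alpha>0$, then $y_\nu\to y$, and semicontinuity of $c_k$ gives $\liminf\alpha_\nu c_k(y_\nu)\ge\alpha c_k(y)$. If $\alpha=0$, this inequality holds because $c_k$ is bounded below on $\mathcal Y_k$. So $\Phi$ is upper semicontinuous, and (H1) holds.

For (H2), give the agents of Definition 2 their bundles and participation level 1, and give all others level 0. □

*Remark 2 (The Rate Does Not Extend to Distances).* Take one good, one producer and one consumer, so that the three designs coincide. Let

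$$\mathcal Y=[0,2],\qquad c(y)=y+\tfrac34\big(|y-1|^{4/3}-1\big),\qquad\kappa=0,\qquad\mathcal X=\{1\},\qquad w=2 .$$

This market is productive. For $0\le p<2$ the demand is 1 and the supply is $1+(p-1)^3$, so the excess demand is $(1-p)^3$. For $p\ge2$ supply exceeds demand. Hence 1 is the only equilibrium price.

Suppose that $|p[t]-1|=O(1/\sqrt t)$ for some admissible parameters. Then the excess demands are $O(t^{-3/2})$, so the backlog is bounded. Since $\chi[t]\to\infty$, the forecasts tend to zero, and so do their averages $p[t]$. This is a contradiction. □
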